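\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Tn}{\mathbb{T}_{n^*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\FE}{\mathrm{FE}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\hat}{\widehat}

\title{\Large On Support Detection by Sample-Bounded Weights\\ without a Weighting Model: A Sharp Degree Threshold}
\author{Claude}
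\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative balancing weights discard some units of a study sample by giving them weight zero. Shi and Zubizarreta showed that the discarded units are asymptotically those outside the support of the target population, provided that the weighting model is correctly specified. We remove this requirement without changing the method. Suppose that the weights exactly balance all polynomials of degree at most $d$ in a sample of size $n$. If $d$ grows faster than $\log n$ and more slowly than an explicit power of $n$, then the positive weights detect the target support. The density ratio needs no smoothness and may jump at the boundary, and the support may be non-convex or disconnected. The proportion of wrongly retained units is $O_P\{(\log n/d)^{1/3}\}$. The threshold $\log n$ is sharp. For every degree sequence with $\liminf d/\log n<\infty$, there are fixed populations for which, along a subsequence, the minimum variance weights retain every unit outside the support with probability tending to one. For correctly specified models, we obtain error rates with general bases of growing dimension and approximate balance.
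\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

When evidence from several studies is transported to a target population, some participants resemble no one in that population. An investigator would like to know who they are and to keep them out of the estimate. Minimum dispersion balancing weights \citep{zubizarreta2015,wang2020,chattopadhyay2024} offer a way to do so. They use only summary statistics of the target, and under a non-negativity constraint many of them are exactly zero. With quadratic dispersion and exact balance, the resulting estimator is a regression on the retained units \citep[Proposition D.2]{bruns2025}.

\citet{shi2025} turn these zeros into a diagnostic for meta-analysis. Their Theorem 4 states that, with probability tending to one, a unit in the target support has positive weight and a unit outside it has weight zero. To our knowledge, this is the strongest available guarantee of its kind. The later analysis of \citet{irish2026} concerns randomized trials, where the non-negativity constraint is asymptotically inactive.

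The guarantee has three limitations. First, it assumes that the true weighting factor is a truncated function of a linear combination of the balanced functions. The target support must then be a superlevel set of such a combination. With a continuous basis, the factor must also fall continuously to zero at the boundary. A target defined by eligibility criteria typically produces a jump instead, as does the partially overlapping simulation design of \citet{shi2025}. Second, no rate is given for the detection error. Third, their regularity conditions bound the Frobenius norm of the Gram matrix from above and its smallest eigenvalue from below. Together, these bounds keep the number of balanced functions bounded.

The first limitation cannot be removed by consistency of the weights. Convergence results for moment problems and sieves \citep{borwein1991,wang2020} can show that weights outside the support are small, but not that they vanish. Support estimators usually bridge this gap with a tuned threshold, applied to a density estimate \citep{cuevas1997,patschkowski2016} or to an empirical Christoffel function \citep{lasserre2019,vu2019}. Such results do not tell us which units a weighting estimator actually uses.

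We show that the weights themselves detect the support, with no weighting model and no threshold. It suffices to balance polynomials whose degree $d$ satisfies $d/\log n\to\infty$, within a range where balance is feasible (Theorem~\ref{thm:main}). The result comes with a rate and holds for every dispersion measure with curvature bounded above and below. For quadratic dispersion, the condition $d/\log n\to\infty$ is also necessary. Without it, the weights can be consistent and yet exclude no unit at all (Theorem~\ref{thm:sharp}). Finally, under the weighting model of \citet{shi2025}, we obtain rates for general bases of growing dimension (Theorem~\ref{thm:model}).

The main proof shows that the target profiles for which many distant units are retained form a set of very small volume, which a random profile is unlikely to hit. This use of noise to rule out near-degeneracy is in the spirit of smoothed analysis \citep{spielman2004}. We draw on three known tools: the extremal function of \citet{siciak1962} with the $L^2$ estimates of \citet{hormander1990}, the determinantal interpretation of leverage scores \citep{lyons2003}, and the construction of positive quadrature rules from discretized $L^1$ norms \citep{mhaskar2001,dai2019}.

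Section~\ref{sec:setup} gives the setting, and Section~\ref{sec:methods} describes the weights and the detection errors. Section~\ref{sec:theory} establishes feasibility, convergence, and a bound on the number of distant units retained. Section~\ref{sec:diagnostics} presents the detection guarantees and their sharpness. Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Materials.

\section{Target support and assumptions}
\label{sec:setup}

We consider individual-level data. The weights are computed separately in each treatment group and do not involve outcomes, so we fix one group, pooled across studies. Its covariates $X_1,\ldots,X_n\in\R^p$ are independent draws from $\PP$. An independent sample $X_1^*,\ldots,X_{n^*}^*$ is drawn from the target distribution $\TT$, whose support is $V$. The empirical measures are $\PP_n$ and $\Tn$, and $\PP g$ denotes $\int g\,d\PP$. The dimension $p$ and the two distributions are fixed, except in Theorem~\ref{thm:model}.

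\begin{assumption}
\label{as:overlap}
The populations and samples satisfy:
\begin{itemize}
\item[(a)] Partial overlap: the weighting factor $\tilde w=d\TT/d\PP$ exists, with $0<\tilde w\le M$ on $V$ and $\tilde w=0$ off $V$.
\item[(b)] Comparable sizes: $n^*/n$ is bounded away from zero and infinity.
\end{itemize}
\end{assumption}

In place of a weighting model, we use the following regularity conditions. A set is star-shaped with respect to a ball if it contains every segment joining one of its points to a point of that ball.

\begin{assumption}
\label{as:geometry}
The covariate distributions satisfy:
\begin{itemize}
\item[(a)] Continuous covariates: $\PP$ has a bounded Lebesgue density and is concentrated on a closed cube $\X$.
\item[(b)] Regular support: $V$ is a finite union of compact sets, each star-shaped with respect to a ball of positive radius.
\item[(c)] Polynomial decay at most: for some $c>0$ and $\kappa\ge0$, the density of $\TT$ is at least $c\,\dist(x,\R^p\setminus V)^\kappa$ at $x\in V$.
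\end{itemize}
\end{assumption}

Part (b) covers convex bodies, closures of bounded Lipschitz domains, and finite unions of these. Part (c) is the decay condition used by \citet{vu2019}. It allows both a jump at the boundary and a density that vanishes there. Neither assumption requires continuity of $\tilde w$ or relates it to a set of basis functions.

\section{Methods}
\label{sec:methods}

Let $B=(B_1,\ldots,B_K)^\top$ be basis functions that are linearly independent in $L^2(\TT)$, with $B_1=1$. The target profile is $B^*=\Tn B$. Given tolerances $\delta_k\ge0$ with $\delta_1=0$, the sample-bounded weights are
\begin{equation}
\label{eq:program}
\hat w=\argmin_{w\in[0,\infty)^n}\left\{\sum_{i=1}^n\psi(w_i):\
\left|\frac1n\sum_{i=1}^n w_iB_k(X_i)-B_k^*\right|\le\delta_k,\ k=1,\ldots,K\right\}.
\end{equation}
This is the program of \citet{shi2025} with across-study balance, scaled so that the weights have mean one. Throughout, $\psi$ is twice continuously differentiable on $[0,\infty)$, with $0<\mu\le\psi''\le L$. Since the sum of the weights is fixed, we may subtract a linear term and assume $\psi'(0)=0$. The leading example is the quadratic dispersion $\psi(w)=w^2/2$.

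The constraints are linear, so Karush--Kuhn--Tucker multipliers exist whenever the program is feasible. Put $r(u)=(\psi')^{-1}\{\max(u,0)\}$. Then $\hat w_i=\hat w(X_i)$, where
\begin{equation}
\label{eq:dual}
\hat w(x)=r\{\hat f(x)\},\qquad \hat f=B^\top\hat\lambda,
\end{equation}
for some $\hat\lambda\in\R^K$. Our results hold for any measurable choice of multiplier. In this notation, the weighting model of \citet[Assumption 3]{shi2025} is
\begin{equation}
\label{eq:model}
\tilde w=r(\tilde f)\quad\text{for some }\tilde f=B^\top\tilde\lambda.
\end{equation}
We use \eqref{eq:model} only in Theorem~\ref{thm:model}.

We measure detection by the probabilities of false inclusion and false exclusion,
\[
\FI=\PP\{x\notin V:\hat w(x)>0\},\qquad \FE=\PP\{x\in V:\hat w(x)=0\}.
\]
Their in-sample versions $\FI_n$ and $\FE_n$ use $\PP_n$ in place of $\PP$. All four errors are set to one if \eqref{eq:program} is infeasible.

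By \emph{polynomial balance of degree $d$} we mean that $\delta=0$ and that $B$ spans the space $\Pi_d$ of polynomials of total degree at most $d=d_n\ge1$. In that case $K=\binom{d+p}{p}$, and the weights do not depend on the choice of basis.

\section{Theoretical results}
\label{sec:theory}

\subsection{Feasibility and convergence of the weights}

The size of the basis enters through
\[
\Lambda^2=\sup_{x\in V}B(x)^\top\{\TT(BB^\top)\}^{-1}B(x),\qquad
\theta_n^2=\frac{\Lambda^2(1+\log\Lambda)}{n}.
\]
Proposition~\ref{prop:weights} applies to any basis and any tolerances.

\begin{proposition}
\label{prop:weights}
Suppose Assumption~\ref{as:overlap} holds and $\theta_n\to0$. Then Program~\eqref{eq:program} is feasible with probability tending to one. For every non-random sequence $\lambda\in\R^K$,
\[
\PP_n(\hat w-\tilde w)^2=O_P\left[\theta_n^2+\PP\{B^\top\lambda-\psi'(\tilde w)\}^2+\sum_{k=1}^K|\lambda_k|\delta_k\right].
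\]
\end{proposition}

Under Assumption~\ref{as:geometry} and polynomial balance, $\Lambda^2=O\{d^{2(p+\kappa)}\}$ by Lemma~\ref{lem:geometry}. Thus the weights are consistent whenever $d\to\infty$ and $d^{2(p+\kappa)}\log d=o(n)$. This controls false exclusions but says nothing about false inclusions.

\subsection{Exact zeros away from the target}

To control false inclusions, we require
\begin{equation}
\label{eq:degree}
\frac{d}{\log n}\to\infty,\qquad \frac{d^{2(p+\kappa)}\log d}{n}\to0.
\end{equation}
For example, $d=\lceil(\log n)^2\rceil$ is admissible for every $p$ and $\kappa$.

\begin{theorem}
\label{thm:zeros}
Suppose Assumptions~\ref{as:overlap} and~\ref{as:geometry} hold, and use polynomial balance with a degree satisfying \eqref{eq:degree}. There is a constant $C$ such that, with probability tending to one, Program~\eqref{eq:program} is feasible and
\[
\frac1n\,\#\{i:\hat w_i>0,\ \dist(X_i,V)\ge s\}\le C\left(\frac{\log n}{s\,d}\right)^{1/2}
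\quad\text{for all }s>0.
\]
\end{theorem}

Theorem~\ref{thm:zeros} counts all positive weights, however small. The mechanism is as follows. Non-negativity forces the weight of a distant unit to be exponentially small, so that it has an appreciable effect only on the moments of highest degree. Many distant units therefore move the profile in nearly dependent directions, and the profiles at which all of them are retained form a thin set. Each retained unit also has leverage at least of order $K/n$. This converts a proportion of retained units into a proportion of thin directions.

\section{Diagnostics for target support}
\label{sec:diagnostics}

\subsection{Detection without a weighting model}

Combining the two preceding results gives our main theorem.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{as:overlap} and~\ref{as:geometry} hold, and use polynomial balance with a degree satisfying \eqref{eq:degree}. Then
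\[
\FI+\FI_n=O_P\left\{\left(\frac{\log n}{d}\right)^{1/3}\right\},\qquad \FE+\FE_n=o_P(1).
\]
In particular, if $\PP(V)<1$ and $X$ is either a new draw from $\PP$ or a unit of the study sample,
\[
\Pr\{\hat w(X)>0\mid X\in V\}\to1,\qquad \Pr\{\hat w(X)=0\mid X\notin V\}\to1.
\]
If the restriction of $\tilde w$ to $V$ is Lipschitz and bounded away from zero, then $\FE+\FE_n=O_P(d^{-1/2}+\theta_n^2)$.
\end{theorem}

The second display is the conclusion of Theorem 4 of \citet{shi2025}, obtained here without \eqref{eq:model}. The rate for false inclusions does not depend on how well polynomials approximate the weighting factor. In the Lipschitz case with $\kappa=0$, taking $d$ of order $n^{3/(6p+1)}$ gives a total error of $O_P\{n^{-1/(6p+1)}\log n\}$.

\subsection{Sharpness of the degree threshold}

Since the weights are consistent when $d\to\infty$ arbitrarily slowly, one might expect the same of detection. Theorem~\ref{thm:sharp} shows that detection can instead fail completely.

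\begin{theorem}
\label{thm:sharp}
Use quadratic dispersion and polynomial balance of degree $d_n$, where $\liminf d_n/\log n<\infty$, and suppose Assumption~\ref{as:overlap}(b) holds. For every $p\ge1$, there are fixed distributions $\PP$ and $\TT$ with the following properties.
\begin{itemize}
\item[(a)] Assumptions~\ref{as:overlap} and~\ref{as:geometry} hold with $\kappa=0$. The support $V$ is a cube, $\PP(V)<1$, and the restriction of $\tilde w$ to $V$ is continuous and positive.
\item[(b)] Along a subsequence of sample sizes, with probability tending to one, Program~\eqref{eq:program} is feasible and $\hat w(x)>0$ at every point of the support of $\PP$.
\end{itemize}
\end{theorem}

In this example, the population version of the program also has strictly positive weights along the subsequence of degrees. Theorem~\ref{thm:main} therefore has no population counterpart. The zeros it guarantees rely on sampling noise. Together, the two theorems locate the threshold exactly.

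\begin{corollary}
\label{cor:iff}
Use quadratic dispersion and polynomial balance with $d^{2p}\log d=o(n)$. Then $\FI+\FE\to0$ in probability for all populations satisfying Assumptions~\ref{as:overlap} and~\ref{as:geometry} with $\kappa=0$ if and only if $d/\log n\to\infty$.
\end{corollary}

\subsection{Detection with a weighting model}

When \eqref{eq:model} holds, neither polynomials nor exact balance nor Assumption~\ref{as:geometry} is needed. In the next theorem, the populations may depend on $n$, provided that the constants do not.

\begin{theorem}
\label{thm:model}
Suppose Assumption~\ref{as:overlap} and model \eqref{eq:model} hold. Suppose also that $\sup_V\|B\|_2^2\le CK$, that the eigenvalues of $\TT(BB^\top)$ are at least $c>0$, and that those of $\PP(BB^\top)$ are at most $C$. If $K^{3/2}\log(2K)=o(n)$ and $K^{1/2}\|\delta\|_2\to0$, then $\PP(\hat f-\tilde f)^2=O_P(\rho_n^2)$, where
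\[
\rho_n=\left\{\frac{K\log(2K)}{n}\right\}^{1/2}+\frac{K^{3/2}\log(2K)}{n}+\|\delta\|_2.
\]
Moreover, for every sequence $\eta_n>0$,
\[
\FI+\FE\le\PP(|\tilde f|\le\eta_n)+O_P(\rho_n^2/\eta_n^2).
\]
\end{theorem}

For a fixed model with $\PP(\tilde f=0)=0$, this again gives the conclusion of \citet{shi2025}. Under the margin condition $\PP(|\tilde f|\le\eta)\le C\eta^\gamma$, it gives the rate $\rho_n^{2\gamma/(\gamma+2)}$, and it permits $K$ of order $n^\alpha$ for any $\alpha<2/3$. The two sets of regularity conditions are not nested. We need no Frobenius bound and no bound on the link $r$. On the other hand, we impose the lower eigenvalue bound under the target rather than the pooled distribution, and we bound the curvature of $\psi$ globally.

\section{Concluding remarks}
\label{sec:conclusion}

The zeros of sample-bounded weights can be read as a support diagnostic without a correctly specified weighting model. For polynomial balance, the degree needed for this purpose is larger than the degree needed for consistency of the weights, and the dividing order is $\log n$.

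Several questions remain. We have shown that the degree threshold is sharp, but not that the exponent $1/3$ is. Our rates are slower than those of procedures designed only to estimate a support \citep{patschkowski2016,vu2019}. The model-free theorem also uses exact balance and bounded continuous covariates of fixed dimension. We do not know how large the tolerances may be before it fails, or whether it has an analogue for aggregate-level data.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Supplementary Materials}

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $d$, $K$, or the samples. We write $\vol$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm, $D$ for the diameter of $\X$, and $u_-=\max(-u,0)$.

\subsection{Polynomial estimates}

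Let $G$ be the logarithmic extremal function of $V$. It is the upper semicontinuous regularization of
\[
z\mapsto\sup\left\{k^{-1}\log|g(z)|:\ k\ge1,\ \deg g\le k,\ \sup_V|g|\le1\right\},\qquad z\in\CC^p,
\]
where $g$ ranges over complex polynomials. By definition, $G\ge0$ and
\begin{equation}
\label{eq:BW}
|g(z)|\le e^{kG(z)}\sup_V|g|\qquad\text{whenever }\deg g\le k.
\end{equation}
The next two lemmas contain estimates of a standard type, which we prove in the form needed.

\begin{lemma}
\label{lem:geometry}
Under Assumption~\ref{as:geometry}:
\begin{itemize}
\item[(a)] $\sup_V g^2\le Cd^{2(p+\kappa)}\,\TT g^2$ for all $g\in\Pi_d$.
\item[(b)] $\vol\{x:0<\dist(x,V)\le s\}\le Cs$ for $0<s\le1$.
\item[(c)] $G$ is plurisubharmonic, $G(z)\le C\dist(z,V)^{1/2}$, and $G(z)-\log^+|z|$ is bounded on $\CC^p$.
\item[(d)] $G(x)\ge c\,\dist(x,V)$ for $x\in\X$.
\end{itemize}
\end{lemma}

\begin{proof}
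Write $V=V_1\cup\cdots\cup V_J$, where $V_j$ is star-shaped with respect to the closed ball of center $z_j$ and a common radius $\varrho>0$. Given $x\in V_j$, choose an orthonormal frame with $z_j-x=|z_j-x|e_1$, and put $v_l=z_j-x+\varrho e_l$. The parallelepiped
\[
W_x=\left\{x+p^{-1}\sum_{l=1}^p u_lv_l:\ u\in[0,1]^p\right\}
\]
lies in the convex hull of $x$ and the ball, and hence in $V$. In this frame, the matrix $(v_1,\ldots,v_p)$ is triangular and bounded, with diagonal entries at least $\varrho$. Thus $W_x$ is an affine image of $[-1,1]^p$ under a map that is bi-Lipschitz uniformly in $x$.

(a) Suppose $|g(x)|=\sup_V|g|=1$ with $x\in V$. Markov's inequality for polynomials gives $|\nabla g|\le Cd^2$ on $W_x$. Hence $|g|\ge1/2$ on a ball of radius $cd^{-2}$ inside $W_x$. On the concentric ball of half the radius, the target density is at least $cd^{-2\kappa}$. Integrating over that ball proves (a).

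(b) By star-shapedness, the $s$-neighborhood of $V_j$ lies in $z_j+(1+s/\varrho)(V_j-z_j)$. Its volume therefore exceeds that of $V_j$ by at most $Cs$. Sum over $j$.

(c) Bernstein's inequality states that a univariate polynomial of degree at most $k$, bounded by one on $[-1,1]$, is bounded at $\zeta\in\CC$ by
\[
\bigl|\zeta+(\zeta^2-1)^{1/2}\bigr|^k\le\exp\{Ck\dist(\zeta,[-1,1])^{1/2}\},
\]
where the root is chosen to make the modulus at least one. Apply this in each coordinate of $W_x$, with $x$ a point of $V$ nearest to $z$. This gives the square root bound, which survives regularization because it is continuous. The regularized supremum of a locally bounded above family of plurisubharmonic functions is plurisubharmonic \citep{klimek1991}.

In particular, a polynomial of degree at most $k$ bounded by one on $V$ is bounded by $e^{Ck}$ on the complex unit ball. The maximum principle along complex lines bounds it by $e^{Ck}\max(1,|z|)^k$ everywhere. Thus $G\le\log^+|z|+C$. The reverse bound follows from $G\ge0$ and \eqref{eq:BW} for the coordinate functions.

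(d) Let $s=\dist(x,V)$, and let $T_k$ be the Chebyshev polynomial. The polynomial $y\mapsto T_k\{1+2(s^2-|y-x|^2)/D^2\}$ on $\R^p$ has degree $2k$ and is bounded by one on $V$. Its value at $x$ is at least $(1+2s/D)^k/2$. Letting $k\to\infty$ gives $G(x)\ge\frac12\log(1+2s/D)\ge cs$.
\end{proof}

Lemma~\ref{lem:peak} shows that a non-negative polynomial attains the growth in \eqref{eq:BW} up to a power of $d$. It is essential that the exponents match exactly. The construction is the usual one of a holomorphic function with a prescribed value and a weighted $L^2$ bound; compare \citet{demailly1992}.

\begin{lemma}
\label{lem:peak}
Under Assumption~\ref{as:geometry}, for all $d\ge2p+6$ and $x\in\X$ there is $Q_x\in\Pi_d$ with
\[
Q_x\ge0\ \text{on }\R^p,\qquad Q_x(x)=1,\qquad \sup_VQ_x\le Cd^{6p+12}e^{-dG(x)}.
\]
\end{lemma}

\begin{proof}
We use the following case of \citet[Theorem 4.4.2]{hormander1990}. Suppose $\phi$ is plurisubharmonic on $\CC^p$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\phi}<\infty$. Then $\bar\partial v=\omega$ has a solution with
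\[
\int|v|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|\omega|^2e^{-\phi}.
\]

Put $k=\lfloor d/2\rfloor-p-2$. Let $u$ be the convolution of $G$ with a smooth radial probability density of radius $k^{-2}$, rescaled from a fixed one. Then $u$ is plurisubharmonic and $u\ge G$. By Lemma~\ref{lem:geometry}(c),
\[
u\le C/k\ \text{on }V,\qquad u(z)\le\log^+|z|+C,\qquad |\nabla u|\le Ck^2.
\]
The last bound holds because $G$ is a Lipschitz function plus a bounded function. Consequently, $\varphi(\zeta)=2k\,u(x+k^{-3}\zeta)$ has Lipschitz constant at most $C$.

Fix a smooth function $\chi$ that is supported in the unit ball and equals one on the ball of radius $1/2$. Solve $\bar\partial v=\bar\partial\chi$ with weight $\phi=\varphi+2p\log|\zeta|$. The right side of the estimate is at most $Ce^{-\varphi(0)}$. Near the origin, $v$ is holomorphic and $|\zeta|^{-2p}$ is not integrable, so $v(0)=0$. Thus $U=\chi-v$ is entire, $U(0)=1$, and
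\[
\int|U|^2e^{-\varphi}(1+|\zeta|^2)^{-p-2}\le Ce^{-\varphi(0)}.
\]
The sub-mean value inequality on unit balls and the Lipschitz bound give
\[
|U(\zeta)|^2\le C(1+|\zeta|^2)^{p+2}e^{\varphi(\zeta)-\varphi(0)}.
\]
By Liouville's theorem, $U$ is a polynomial of degree at most $k+p+2\le d/2$. Set $Q_x(y)=|U\{k^3(y-x)\}|^2$ for $y\in\R^p$. For $y\in V$, the last display gives $Q_x(y)\le Ck^{6p+12}e^{-2kG(x)}$. The claim follows because $d-2k\le2p+5$ and $G$ is bounded on $\X$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:weights}}

We first construct exactly balancing weights close to $\tilde w$. The symmetrization step is as in \citet{talagrand1990}, and the duality step is as in \citet{mhaskar2001}.

\begin{lemma}
\label{lem:feasible}
Suppose Assumption~\ref{as:overlap} holds and $\theta_n\to0$. With probability tending to one:
\begin{itemize}
\item[(a)] $\Tn g^2\ge\TT g^2/2$ and $\PP_n(\tilde wg^2)\ge\TT g^2/2$ for every $g$ in the span of $B$.
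\item[(b)] There are weights $w_i^\circ=\tilde w(X_i)(1+u_i)$ with $\PP_n(w^\circ B)=B^*$ and $\max_i|u_i|\le\Theta\le1/2$, where $\Theta=O_P(\theta_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both statements depend only on the span, so take $B$ orthonormal in $L^2(\TT)$. Then $K=\TT|B|^2\le\sup_V|B|^2=\Lambda^2$.

(a) Consider a sum of independent positive semidefinite $K\times K$ matrices, each of norm at most $b$, whose expectation is the identity. By the matrix Chernoff inequality \citep[Theorem 5.1.1]{tropp2015}, its smallest eigenvalue is below $1/2$ with probability at most $Ke^{-1/(8b)}$. For both sums in (a) we may take $b=C\Lambda^2/n$. The probability tends to zero because $\theta_n\to0$.

(b) Put $\mathcal K_x(y)=B(x)^\top B(y)$ and $q=2+2\log\Lambda$, and let $q'$ be the conjugate exponent. For $x\in V$, we have $\sup_V|\mathcal K_x|\le\Lambda^2$ and $\TT\mathcal K_x^2\le\Lambda^2$. For $g$ in the span, $g(x)=\TT(g\mathcal K_x)$, so $\sup_V|g|\le\Lambda^2\TT|g|$. Hence
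\[
\|g\|_{L^{q'}(\TT)}\le\Lambda^{2/q}\,\TT|g|\le e\,\TT|g|.
\]
Any linear functional $\xi$ on the span satisfies $\xi(g)=\int g(x)\xi(\mathcal K_x)\,d\TT(x)$. By H\"older's inequality,
\[
\|\xi\|_*:=\sup_{\TT|g|\le1}|\xi(g)|\le e\left\{\int|\xi(\mathcal K_x)|^q\,d\TT(x)\right\}^{1/q}.
\]

Apply this to the three functionals
\[
(\Tn-\TT)g,\qquad \PP_n(\tilde wg)-\TT g,\qquad n^{-1}\sum_i\epsilon_i\tilde w(X_i)g(X_i),
\]
where the $\epsilon_i$ are independent random signs. In each case, $\xi(\mathcal K_x)$ is an average of independent centered variables whose absolute values and variances are at most $C\Lambda^2$. Bernstein's inequality gives
\[
\{\E|\xi(\mathcal K_x)|^q\}^{1/q}\le C\{\Lambda(q/n)^{1/2}+\Lambda^2q/n\}\le C\theta_n.
\]
Thus $\E\|\xi\|_*\le C\theta_n$ by Jensen's inequality and Fubini's theorem. Symmetrization and contraction, together with the bound for the third functional, yield
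\[
\E\sup_{\TT|g|\le1}\bigl|\PP_n(\tilde w|g|)-\TT|g|\bigr|\le C\theta_n.
\]

With probability tending to one, therefore, $\PP_n(\tilde w|g|)\ge\TT|g|/2$ for all $g$ in the span, and
\[
|\Tn g-\PP_n(\tilde wg)|\le\Theta\,\PP_n(\tilde w|g|)
\]
with $\Theta=O_P(\theta_n)$ and $\Theta\le1/2$. The Hahn--Banach theorem in $\ell_1^n$ gives $u\in[-\Theta,\Theta]^n$ such that $\Tn g-\PP_n(\tilde wg)=\PP_n(u\tilde wg)$ for all such $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The weights $w^\circ$ of Lemma~\ref{lem:feasible} are feasible. Put $\Delta=\hat w-w^\circ$, $f=B^\top\lambda$, and $\|v\|_n^2=\PP_nv^2$. Optimality and strong convexity give
\[
0\ge\PP_n\{\psi(\hat w)-\psi(w^\circ)\}\ge\PP_n\{\psi'(w^\circ)\Delta\}+\tfrac\mu2\|\Delta\|_n^2.
\]
The balance constraints give $|\PP_n(f\Delta)|\le\sum_k|\lambda_k|\delta_k$. Hence
\[
\tfrac\mu2\|\Delta\|_n^2\le\{\|f-\psi'(\tilde w)\|_n+LM\Theta\}\|\Delta\|_n+\sum_k|\lambda_k|\delta_k.
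\]
Solve this quadratic inequality, use $\|w^\circ-\tilde w\|_n\le M\Theta$, and apply Markov's inequality to $\|f-\psi'(\tilde w)\|_n^2$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:zeros}}

Throughout this proof, the hypotheses of Theorem~\ref{thm:zeros} hold and $n$ is large. By Lemma~\ref{lem:geometry}(a), $\theta_n\to0$ and $d\le K\le\Lambda^2\le n$. Factors such as $C^K$, $K!$, $\Lambda^K$, and $e^{Cd}$ are therefore at most $n^{CK}$.

We obtain $B$ by orthonormalizing the monomials in $L^2(\TT)$ in order of increasing degree. Then $B_1=1$, and \eqref{eq:BW} gives
\begin{equation}
\label{eq:basis}
|B_k(x)|\le\Lambda\exp\{\deg(B_k)\,G(x)\}.
\end{equation}
For $v\in\R^K$, let $\underline v\in\R^{K-1}$ be $v$ without its first coordinate. Put $A_i=B(X_i)$ and $\Sigma_R=\sum_{i\in R}A_iA_i^\top$. The letter $S$ always denotes a set of exactly $K$ units, and $A_S$ is the square matrix with rows $A_i^\top$, $i\in S$.

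Lemma~\ref{lem:leverage} bounds leverages from below. Lemma~\ref{lem:volume} uses this to bound the volume of the unfavorable profiles, and Lemma~\ref{lem:density} converts volume into probability.

\begin{lemma}
\label{lem:leverage}
There is $c_0>0$ such that, with probability tending to one,
\begin{equation}
\label{eq:leverage}
A_i^\top\Sigma_R^{-1}A_i\ge c_0K/n
\quad\text{for every $R$ with $\Sigma_R$ invertible and every $i\in R$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $m$ be the largest odd integer with $p(m-1)\le d$. The function $h(u)=\sin(m\arcsin u)/(mu)$ is a polynomial of degree $m-1$. It satisfies $h(0)=1$ and $|h(u)|\le\min\{1,1/(m|u|)\}$ on $[-1,1]$. For $x\in\X$, put
\[
g_x(y)=\prod_{l=1}^ph\{(y_l-x_l)/D\}.
\]
Then $g_x\in\Pi_d$, $g_x(x)=1$, and $|g_x|\le1$ on $\X$. Since $\PP$ has a bounded density, $\PP g_x^2\le Cm^{-p}\le C/K$.

Conditionally on $X_i$, the scalar Chernoff bound gives $\sum_{j=1}^ng_{X_i}(X_j)^2\le Cn/K$ except with probability $e^{-cn/K}$. By \eqref{eq:degree}, $n/K\ge cn^{1/2}$, so this holds for all $i$ with probability tending to one. Finally,
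\[
A_i^\top\Sigma_R^{-1}A_i=\max_{g\in\Pi_d\setminus\{0\}}\frac{g(X_i)^2}{\sum_{j\in R}g(X_j)^2}\ge\frac1{\sum_{j=1}^ng_{X_i}(X_j)^2}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:volume}
Fix $X_1,\ldots,X_n\in\X$ satisfying \eqref{eq:leverage}. Let $s>0$ and $a\in(0,1]$, with $c_0ad\ge8p$, and put $F=\{i:\dist(X_i,V)\ge s\}$. There is a Borel set $\mathcal E\subset\R^{K-1}$ with
\[
\vol(\mathcal E)\le n^{CK}\exp(-c\,s\,a^2dK)
\]
and the following property. If $B^*$ is an average of values of $B$ on $V$, and Program~\eqref{eq:program} gives positive weight to at least $an$ units of $F$, then $\underline B^*\in\mathcal E$. The constants do not depend on $s$ or $a$.
\end{lemma}

\begin{proof}
\emph{Step 1: bounds on the multipliers.}
Balance the polynomial $Q_{X_i}$ of Lemma~\ref{lem:peak}. All terms are non-negative, so
\[
\hat w_i/n\le\PP_n(\hat wQ_{X_i})\le\sup_VQ_{X_i}.
\]
Also $\hat f(X_i)\le L\hat w_i$ by \eqref{eq:dual}. Hence, for a fixed constant $C_0\ge0$,
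\[
A_i^\top\hat\lambda\le\beta_i:=n^{C_0}e^{-dG(X_i)}\qquad\text{for all }i.
\]
Write $R(\lambda)=\{i:A_i^\top\lambda>0\}$, and define
\begin{align*}
\mathcal M&=\bigl\{\lambda\in\R^K:\ \PP_nr(B^\top\lambda)=1,\ \ A_i^\top\lambda\le\beta_i\text{ for all }i,\ \ |R(\lambda)\cap F|\ge an\bigr\},\\
\mathcal E&=\bigl\{\PP_n\{r(B^\top\lambda)\underline B\}:\lambda\in\mathcal M\bigr\}.
\end{align*}
Both sets are $\sigma$-compact, and $\mathcal E$ has the stated property. It remains to bound its volume.

\emph{Step 2: change of variables.}
For a non-empty set $R$, let $E_R=\{\underline\lambda:\lambda\in\mathcal M,\ R(\lambda)=R\}$. The function $\lambda_1\mapsto\PP_nr(B^\top\lambda)$ is non-decreasing, and it is strictly increasing where it is positive. Thus $\underline\lambda$ determines $\lambda\in\mathcal M$, and the sets $E_R$ are disjoint.

Extend $r|_{[0,\infty)}$ linearly to a $C^1$ function $\bar r$ on $\R$, so that $1/L\le\bar r'\le1/\mu$. For fixed $R$, the equation $n^{-1}\sum_{i\in R}\bar r(A_i^\top\lambda)=1$ defines $\lambda_1$ as a $C^1$ function of $\underline\lambda\in\R^{K-1}$. With this $\lambda_1$, put
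\[
\Phi_R(\underline\lambda)=n^{-1}\sum_{i\in R}\bar r(A_i^\top\lambda)\underline A_i,\qquad
H=n^{-1}\sum_{i\in R}\bar r'(A_i^\top\lambda)A_iA_i^\top.
\]
Then $\mathcal E=\bigcup_R\Phi_R(E_R)$. By implicit differentiation, the derivative of $\Phi_R$ is the Schur complement of $H_{11}$ in $H$, whose determinant is $\det H/H_{11}$. We have $0\preceq H\preceq\Sigma_R/(n\mu)$ and $H_{11}\ge1/(nL)$. The area formula therefore gives
\begin{equation}
\label{eq:area}
\vol(\mathcal E)\le n^{CK}\sum_R\vol(E_R)\det\Sigma_R.
\end{equation}

\emph{Step 3: minors with many distant units.}
Call $S$ heavy if $|S\cap F|\ge c_0aK/2$. Suppose $E_R$ is non-empty and $\Sigma_R$ is invertible. The Cauchy--Binet formula gives $\det\Sigma_R=\sum_{S\subset R}(\det A_S)^2$. For $i\in R$, it also gives
\[
\sum_{S\subset R:\ i\in S}(\det A_S)^2=\det\Sigma_R-\det(\Sigma_R-A_iA_i^\top)=(A_i^\top\Sigma_R^{-1}A_i)\det\Sigma_R.
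\]
Summing over $i\in R\cap F$ and using \eqref{eq:leverage}, we obtain
\[
\sum_{S\subset R}|S\cap F|(\det A_S)^2\ge c_0aK\det\Sigma_R.
\]
The sets that are not heavy contribute at most half of the right side. Since $|S\cap F|\le K$,
\[
\det\Sigma_R\le\frac2{c_0a}\sum_{S\subset R,\ S\text{ heavy}}(\det A_S)^2.
\]
This is trivially true when $\Sigma_R$ is singular. Substitute it into \eqref{eq:area}. Using $2/(c_0a)\le d$ and the disjointness of the $E_R$, we find
\begin{equation}
\label{eq:heavy}
\vol(\mathcal E)\le n^{CK}\sum_{S\text{ heavy}}(\det A_S)^2\,\vol\Bigl(\bigcup_{R\supset S}E_R\Bigr).
\end{equation}

\emph{Step 4: volume of the multipliers.}
Fix $S$ with $\det A_S\ne0$. The parallelepiped $\{\lambda:0<A_i^\top\lambda\le2\beta_i\text{ for }i\in S\}$ has volume $|\det A_S|^{-1}\prod_{i\in S}2\beta_i$. It contains every $\lambda\in\mathcal M$ with $R(\lambda)\supset S$. Because $B_1=1$, it still contains such a point after $\lambda_1$ is increased by any amount up to $\min_i\beta_i$, which is at least $e^{-Cd}$. By Fubini's theorem,
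\[
\vol\Bigl(\bigcup_{R\supset S}E_R\Bigr)\le e^{Cd}\,|\det A_S|^{-1}\prod_{i\in S}2\beta_i.
\]
There are at most $n^K$ sets $S$, so \eqref{eq:heavy} implies
\begin{equation}
\label{eq:minor}
\vol(\mathcal E)\le n^{CK}\max_{S\text{ heavy}}\ |\det A_S|\prod_{i\in S}e^{-dG(X_i)},
\end{equation}
where an empty maximum is zero.

\emph{Step 5: counting degrees.}
Expand the determinant over bijections $\sigma:S\to\{1,\ldots,K\}$ and use \eqref{eq:basis}. This gives
\[
|\det A_S|\prod_{i\in S}e^{-dG(X_i)}\le K!\,\Lambda^K\max_\sigma\exp\Bigl[-\sum_{i\in S}\{d-\deg B_{\sigma(i)}\}G(X_i)\Bigr].
\]
Every term of the sum is non-negative. The number of basis functions of any one degree is at most $\binom{d+p-1}{p-1}\le pK/d$. Put $\ell=c_0ad/(8p)\ge1$. The number of indices $k$ with $d-\deg B_k<\ell$ is then at most $(\ell+1)pK/d\le c_0aK/4$.

If $S$ is heavy, it follows that for every $\sigma$ at least $c_0aK/4$ units of $S\cap F$ have $d-\deg B_{\sigma(i)}\ge\ell$. For these units, $G(X_i)\ge cs$ by Lemma~\ref{lem:geometry}(d). The sum is thus at least $c\,s\,a^2dK$. Together with \eqref{eq:minor}, this proves the lemma.
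\end{proof}

\begin{lemma}
\label{lem:density}
Let $\mathcal G$ be the event that $\Tn g^2\ge\TT g^2/2$ for all $g\in\Pi_d$. For every Borel set $\mathcal E\subset\R^{K-1}$,
\[
\Pr(\mathcal G\cap\{\underline B^*\in\mathcal E\})\le n^{CK}\vol(\mathcal E).
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the matrix of the quadratic form $g\mapsto\TT|\nabla g|^2$ in the orthonormal basis $B_2,\ldots,B_K$ of $\{g\in\Pi_d:\TT g=0\}$. We first bound $\det\Gamma$ from below. Partial derivatives of $g$ belong to $\Pi_d$, so $\sup_V|\nabla g|^2\le\Lambda^2\TT|\nabla g|^2$.

If $g$ vanishes at the centers $z_1,\ldots,z_J$ from the proof of Lemma~\ref{lem:geometry}, integration along segments in $V$ gives $\TT g^2\le D^2\Lambda^2\TT|\nabla g|^2$. These are at most $J$ linear conditions. Hence all but at most $J$ eigenvalues of $\Gamma$ are at least $(D\Lambda)^{-2}$. For any $g\in\Pi_d$ with $\TT g=0$, convexity of $\X$ and \eqref{eq:BW} give
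\[
\TT g^2\le D^2\sup_\X|\nabla g|^2\le e^{Cd}\Lambda^2\,\TT|\nabla g|^2.
\]
The remaining eigenvalues are therefore at least $e^{-Cd}\Lambda^{-2}$. Since $J$ is fixed, $\det\Gamma\ge n^{-CK}$.

Now view $\underline B^*$ as a polynomial map $\Psi$ of the $pn^*$ coordinates of the target sample, and let $\Psi'$ be its derivative. Applying the inequality defining $\mathcal G$ to partial derivatives gives $\Psi'\Psi'^\top\succeq\Gamma/(2n^*)$ on $\mathcal G$. There are at most $(pn^*)^K$ sets $I$ of $K-1$ coordinates. By Cauchy--Binet, on $\mathcal G$ one of the corresponding minors satisfies $|\det\Psi'_I|\ge\tau$, where $\tau=n^{-CK}$ for a fixed $C$.

Fix $I$ and all coordinates outside $I$. What remains is a polynomial map from $\R^{K-1}$ to itself, with components of degree at most $d$. By B\'ezout's inequality, each value has at most $d^{K-1}$ preimages with non-zero Jacobian \citep[Section 11.5]{bochnak1998}. The area formula then gives
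\[
\vol\{y_I:\ \Psi\in\mathcal E,\ |\det\Psi'_I|\ge\tau\}\le d^{K-1}\tau^{-1}\vol(\mathcal E).
\]
The coordinates in $I$ belong to at most $K-1$ target units. Their joint density is at most $C^K$, by Assumptions~\ref{as:overlap}(a) and~\ref{as:geometry}(a). Their other coordinates range over a set of volume at most $C^K$. Integrating over these coordinates, and then over the law of the remaining units, gives
\[
\Pr(\Psi\in\mathcal E,\ |\det\Psi'_I|\ge\tau)\le C^Kd^{K-1}\tau^{-1}\vol(\mathcal E).
\]
A union bound over $I$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
Feasibility, the event $\mathcal G$, and \eqref{eq:leverage} hold with probability tending to one, by Lemmas~\ref{lem:feasible} and~\ref{lem:leverage}. Condition on a study sample satisfying \eqref{eq:leverage}. This does not change the law of the target sample.

For $0<s\le D$, put $a(s)=C_1\{\log n/(sd)\}^{1/2}$. If $a(s)>1$, there is nothing to prove for this $s$. Otherwise, Lemma~\ref{lem:volume} applies for large $n$, since $a(s)d\ge C_1(d\log n/D)^{1/2}$. By Lemmas~\ref{lem:volume} and~\ref{lem:density}, the conditional probability that $\mathcal G$ holds and at least $a(s)n$ units at distance $s$ or more have positive weight is at most
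\[
n^{CK}\exp(-cC_1^2K\log n).
\]
This is at most $n^{-2}$ if $C_1$ is large enough.

Take a union bound over the at most $n$ positive values of $\dist(X_i,V)$. Any other $s$ either exceeds all of these values or can be rounded up to the next one. Rounding up leaves the set of distant units unchanged and decreases $a(s)$. The bound therefore holds for all $s>0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Take $s=(\log n/d)^{1/3}$. By Theorem~\ref{thm:zeros}, with probability tending to one,
\[
\FI_n\le Cs+\PP_n\{x:0<\dist(x,V)<s\}.
\]
The last term has expectation at most $Cs$ by Lemma~\ref{lem:geometry}(b). Hence $\FI_n=O_P(s)$.

Polynomials are dense in $L^2(\PP)$ because $\PP$ has compact support. Proposition~\ref{prop:weights} thus gives $\PP_n(\hat w-\tilde w)^2=o_P(1)$. For every $\eta>0$,
\begin{equation}
\label{eq:FE}
\FE_n\le\PP_n(0<\tilde w\le\eta)+\eta^{-2}\PP_n(\hat w-\tilde w)^2.
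\end{equation}
Letting $n\to\infty$ and then $\eta\to0$ shows that $\FE_n=o_P(1)$.

In the Lipschitz case, extend $\psi'(\tilde w)|_V$ to a bounded Lipschitz function on $\X$ and multiply it by $\max\{1-\dist(x,V)/h,0\}$, with $0<h\le1$. The product has Lipschitz constant at most $C/h$. It differs from $\psi'(\tilde w)$ only on a set of probability at most $Ch$. By Jackson's theorem, it is uniformly within $C/(hd)$ of an element of $\Pi_d$. Taking $h=d^{-2/3}$ in Proposition~\ref{prop:weights}, and $\eta<\inf_V\tilde w$ in \eqref{eq:FE}, gives $\FE_n=O_P(d^{-2/3}+\theta_n^2)$.

Finally, the classes $\{\{f>0\}\setminus V:f\in\Pi_d\}$ and $\{\{f\le0\}\cap V:f\in\Pi_d\}$ have Vapnik--Chervonenkis dimension at most $K$. The uniform deviation bound for such classes gives
\[
|\FI-\FI_n|+|\FE-\FE_n|=O_P\{(K/n)^{1/2}\}=O_P(d^{-1/2}).
\]
This proves the claims for $\FI$ and $\FE$. The errors are bounded, so their expectations also tend to zero. The statements about conditional probabilities follow.
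\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:iff}}

\begin{proof}
Let $V=[-1,1]^p$, and let $\PP$ be uniform on $\Omega=([-1,1]\cup I)\times[-1,1]^{p-1}$ for a compact interval $I\subset[1,\infty)$ of positive length. We construct a weighting factor $\tilde w$ that is continuous and at least $3/4$ on $V$, and zero elsewhere. We also construct sample sizes $n_j\to\infty$ and polynomials $f_j\in\Pi_d$, with $d=d_{n_j}=O(\log n_j)$, such that
\begin{equation}
\label{eq:goal}
\tfrac14n_j^{-1/4}\le f_j\le C\ \text{ on }\Omega,\qquad
|\TT g-\PP(f_jg)|\le n_j^{-1}(\PP g^2)^{1/2}\ \text{ for all }g\in\Pi_d.
\end{equation}
Part (a) then holds by construction. After passing to a subsequence, either $d_n$ is constant, or $d_n\to\infty$ with $d_n\le A\log n$ for some $A>0$.

\emph{Step 1: constant degree.}
Take $I=[1,1+\sigma]$ and $\tilde w=1_V/\PP(V)$. Let every $f_j$ be the projection of $\tilde w$ onto $\Pi_d$ in $L^2(\PP)$. Then $\PP(f_j-1)^2\le\PP(\tilde w-1)^2=\sigma/2$. Equivalence of norms on $\Pi_d$ and affine invariance give $\sup_\Omega|f_j-1|\le C_d\sigma^{1/2}$, with $C_d$ independent of $\sigma$. Thus \eqref{eq:goal} holds for small $\sigma$.

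\emph{Step 2: growing degree.}
All functions in this step depend only on the first coordinate, which we denote by $x$. Put $\alpha=1/(8A)$ and $x_0=\cosh\alpha$. Choose an even $m$ with $x_0^{-m}\le1/4$, and set $u(x)=(x/x_0)^m$. Choose $I=[x_0-\sigma,x_0]\subset(1,x_0]$ so short that $4(1-u)\le e^{-24\alpha m}$ on $I$.

For $d\ge2m$, let $k=\lfloor d/(2m)\rfloor\ge d/(4m)$ and
\[
h_d=\sum_{0\le l\le k/2}\binom klu^l(1-u)^{k-l}.
\]
This polynomial has degree at most $d/2$. Bounding each binomial tail by $2^k$ times its largest power term gives
\begin{align*}
0\le1-h_d&\le\{4u(1-u)\}^{k/2}\le(3/4)^{k/2}&&\text{on }[-1,1],\\
0\le h_d&\le\{4(1-u)\}^{k/2}\le e^{-3\alpha d}&&\text{on }I.
\end{align*}

Start with $v_0=1/\PP(V)$ and $n_0=1$. Suppose $v_{j-1}$ is a polynomial with $\PP(v_{j-1}1_V)=1$ and $v_{j-1}\ge3/4$ on $[-1,1]$. Put
\[
f=v_{j-1}h_d+e^{-2\alpha d}.
\]
For large $d$, this polynomial has degree at most $d$, and its values on $I$ lie between $e^{-2\alpha d}/2$ and $2e^{-2\alpha d}$. As $d\to\infty$, it converges to $v_{j-1}$ uniformly on $[-1,1]$, and $\PP f\to1$.

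We next move the moments contributed by $I$ into $[-1,1]$. Let $\mathcal L_l$ be the orthonormal Legendre polynomials on $[-1,1]$, and put
\[
e_d=\sum_{l=0}^d\mathcal L_l\int_If\mathcal L_l\,dx.
\]
Then $\int_{-1}^1e_dg\,dx=\int_Ifg\,dx$ for every univariate $g$ of degree at most $d$. We have $|\mathcal L_l|\le(l+1)^{1/2}$ on $[-1,1]$, and hence $|\mathcal L_l|\le(l+1)^{1/2}e^{\alpha l}$ on $I$ by Bernstein's inequality. It follows that $\sup_{[-1,1]}|e_d|\le Cd^2e^{-\alpha d}$.

Define $v_j=(f+e_d)/\PP f$ and $f_j=f/\PP f$. Integrating out the other coordinates shows that
\begin{equation}
\label{eq:transfer}
\PP(v_j1_Vg)=\PP(f_jg)\qquad\text{for all }g\in\Pi_d.
\end{equation}
In particular, $\PP(v_j1_V)=1$. Choose $n_j>n_{j-1}$ in the subsequence so large that, for $d=d_{n_j}$, the preceding bounds hold, $1/2\le\PP f\le2$, and
\[
\sup_{[-1,1]}|v_j-v_{j-1}|\le2^{-j-2}/n_{j-1},\qquad \sup_{[-1,1]}|f_j-v_j|\le1/4.
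\]
The increments sum to at most $1/4$, so $v_j\ge3/4$ and the induction continues.

Let $\tilde w$ be the uniform limit of the $v_j$ on $V$, and zero elsewhere. Then $\PP\tilde w=1$ and $\sup_V|\tilde w-v_j|\le1/n_j$. With \eqref{eq:transfer}, this proves the second part of \eqref{eq:goal}. The first part holds because $1/2\le f_j\le v_0+1/2$ on $[-1,1]$, while on $I$ we have $4\ge f_j\ge e^{-2\alpha d}/4\ge n_j^{-1/4}/4$.

\emph{Step 3: the sample weights.}
Let $n=n_j$, and take $B$ orthonormal in $L^2(\PP)$. Lemma~\ref{lem:geometry}(a), applied with $\PP$ in the role of $\TT$, gives $\sup_\Omega|B|\le Cd^p$. By the matrix Chernoff inequality, the eigenvalues of $\PP_n(BB^\top)$ are at least $1/2$ with probability tending to one. On this event, put
\[
\bar f=B^\top\{\PP_n(BB^\top)\}^{-1}B^*.
\]
Since $\tilde w$ and the $f_j$ are uniformly bounded, second moments and \eqref{eq:goal} give $|B^*-\PP_n(f_jB)|=O_P\{(K/n)^{1/2}\}$. As $f_j\in\Pi_d$ and $d=O(\log n)$,
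\[
\sup_\Omega|\bar f-f_j|=O_P\{d^p(K/n)^{1/2}\}=o_P(n^{-1/4}).
\]
Hence $\bar f>0$ on $\Omega$ with probability tending to one. The weights $\bar f(X_i)$ minimize the sum of squares among all exactly balancing weights, and they are positive. They therefore solve \eqref{eq:program}. The Gram matrix is invertible, so $\hat f=\bar f$, which proves part (b).

The population solution is positive as well. Indeed, by \eqref{eq:goal}, the projection of $\tilde w$ onto $\Pi_d$ is uniformly within $Cd^p/n_j$ of $f_j$.

Corollary~\ref{cor:iff} follows from Theorem~\ref{thm:main} when $d/\log n\to\infty$, and from Theorem~\ref{thm:sharp} otherwise.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:model}}

\begin{proof}
The hypotheses give $\Lambda^2\le CK$ and $\theta_n\to0$. The constants in Lemma~\ref{lem:feasible} depend only on those in Assumption~\ref{as:overlap}, so the lemma applies. Work on its event, and put $g=\hat f-\tilde f$ and $\nu=(\TT g^2)^{1/2}$. The eigenvalue bounds give $|\hat\lambda-\tilde\lambda|\le C\nu$ and $\PP g^2\le C\nu^2$. Since $w^\circ$ balances exactly,
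\[
\PP_n\{g(\hat w-w^\circ)\}=(\hat\lambda-\tilde\lambda)^\top\{\PP_n(\hat wB)-B^*\}\le C\nu\|\delta\|_2.
\]

By \eqref{eq:dual} and \eqref{eq:model}, $\hat f=\psi'(\hat w)-\hat f_-$ and $\tilde f=\psi'(\tilde w)-\tilde f_-$. At each sample point, $\hat f_-\hat w=\tilde f_-w^\circ=0$. Therefore
\begin{align*}
g(\hat w-w^\circ)&=\{\psi'(\hat w)-\psi'(\tilde w)\}(\hat w-w^\circ)+\hat f_-w^\circ+\tilde f_-\hat w\\
&\ge\tfrac\mu2(\hat w-\tilde w)^2-C\Theta^2+\tfrac12\tilde w\hat f_-.
\end{align*}
Averaging over the sample yields
\[
Q:=\PP_n(\hat w-\tilde w)^2+\PP_n(\tilde w\hat f_-)\le C(\Theta^2+\nu\|\delta\|_2).
\]

On $V$ we have both $|g|\le L|\hat w-\tilde w|+\hat f_-$ and $|g|\le\Lambda\nu$. With $y^2=\PP_n(\tilde wg^2)$, the Cauchy--Schwarz inequality gives $y^2\le CyQ^{1/2}+\Lambda\nu Q$. Lemma~\ref{lem:feasible}(a) gives $\nu^2\le2y^2$. Hence
\[
\nu\le C(Q^{1/2}+\Lambda Q)\le C\bigl\{\Theta+(\nu\|\delta\|_2)^{1/2}+\Lambda\Theta^2+\Lambda\nu\|\delta\|_2\bigr\}.
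\]
Since $\Lambda\|\delta\|_2\to0$, the last term can be absorbed into the left side. Young's inequality for the second term then gives
\[
\nu\le C(\Theta+\Lambda\Theta^2+\|\delta\|_2)=O_P(\rho_n).
\]
This proves $\PP g^2=O_P(\rho_n^2)$.

Finally, $V=\{\tilde f>0\}$ up to a $\PP$-null set. At almost every misclassified point, therefore, $|\tilde f|\le|g|$. Chebyshev's inequality gives $\FI+\FE\le\PP(|\tilde f|\le\eta_n)+\eta_n^{-2}\PP g^2$, as required.
\end{proof}

\end{document}
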